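\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}

\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[Lengths of variable-length non-overlapping codes]{On the Kraft inequality and the minimum average length of variable-length non-overlapping codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 94A45; Secondary 94A29, 68R15}
\keywords{non-overlapping code, solid code, variable-length, Kraft inequality, average length}

\begin{abstract}
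A code is non-overlapping if no nontrivial prefix of a codeword is a suffix of a codeword, and no codeword occurs inside another. The codeword lengths $n_i$ of such a $q$-ary code satisfy $\sum_i z^{n_i}\le qz-1$ for some $z\in(1/q,1]$. We prove that, conversely, any lengths satisfying this inequality are realized after each is increased by one if $q\ge3$, or by two if $q=2$. For codes whose lengths are all $(1+o(1))n$, we find a condition that is both necessary and sufficient up to a factor $1+o(1)$ as $n\to\infty$. We then determine the minimum average length of a code with $M$ codewords up to $o(1)$ as $M\to\infty$, uniformly in $q$, which answers asymptotically a question of Wang and Wang. In particular, the largest binary code of average length at most $n$ is asymptotically $3/2$ times as large as the largest one of fixed length $n$, whereas for $q\ge3$ the ratio tends to $1$. Finally, for fixed $q$ and any source of large entropy $H$, the minimum expected length is $H+\log_q(eH)+O(1)$. We find the sharp asymptotic bounds on the last term when all probabilities tend to zero, and its limit for memoryless sources satisfying an irrationality condition.
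\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

Non-overlapping codes allow a receiver to recognize every intact codeword in a stream, without knowing where the codewords begin. They go back to Gilbert~\cite{Gilbert60} and Levenshtein~\cite{Leven64}, and are now also used for addressing in DNA storage~\cite{LY19}. Two properties are required: a nontrivial prefix of a codeword is never a suffix of a codeword, and no codeword is a subword of another. Variable-length codes with these properties are known as {\em solid codes} in formal language theory~\cite{JKL04}, and as {\em combinatorially free sets} in algebra~\cite{Anick82}.

The fixed-length case is by now well understood. Write $C(n,q)$ for the largest size of a $q$-ary non-overlapping code of length $n$. Levenshtein~\cite{Leven70} proved that
\begin{equation}\label{eqn-lev}
C(n,q)\le \max_{z>0}\frac{qz-1}{z^n}=\left(\frac{n-1}{n}\right)^{n-1}\frac{q^n}{n}.
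\end{equation}
Fimmel et al.~\cite{Fimmel19} and Stanovnik et al.~\cite{Stan23} reduced the computation of $C(n,q)$ to an integer optimization problem. Chee~\cite{Chee26} settled the case of fixed $n$ and large $q$. For fixed $q$, Blackburn~\cite{Blackburn26} recently showed that
\begin{equation}\label{eqn-black}
C(n,q)=(1+o(1))\frac{(q-1)q^{n-1}}{en}\qquad(n\to\infty);
\end{equation}
he credits Yoshida with the first construction attaining this for all lengths.

Much less is known when the lengths vary. Levenshtein~\cite{Leven70} studied the redundancy of infinite codes, and constructions appear in~\cite{JKL04,Bilotta17,WW22,QL25}. Anick~\cite{Anick82,Anick87} considered the existence of sets with prescribed lengths in the setting of graded algebras. Wang and Wang~\cite{WW24} proved that a code with lengths at most $n$ has at most $C(n,q)$ codewords. They then asked for the minimum average length $\Lambda(M,q)$ of a code with $M$ codewords, where $C(n-1,q)<M\le C(n,q)$. From the entropy bound for prefix codes they deduced that $n-2\le\Lambda(M,q)\le n$ as $q\to\infty$. For fixed $q$, the entropy bound leaves a gap of about $\log_q n$. For prefix codes, questions of this kind are settled by Kraft's theorem, which says which lengths can occur. Our aim is to supply such a theorem for non-overlapping codes.

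Let $N_j$ be the number of codewords of length $j$. A necessary condition is that $\sum_jN_jz^j\le qz-1$ for some $z\in(1/q,1]$. This is the variable-length form of~\eqref{eqn-lev}, familiar in algebra from the Golod--Shafarevich inequality (see~\cite{Anick82}), and we do not claim it as new. We prove that it is sufficient once every codeword is lengthened by one symbol, or by two if $q=2$ (Theorem~\ref{thm-kraft}). There is no restriction on the lengths. We then identify the term that the inequality misses (Theorems~\ref{thm-nec} and~\ref{thm-suf}). If all lengths are $(1+o(1))n$ and $n\to\infty$, then the condition
\[
\sum_{j\le k}N_jq^{-j}+\frac{N_kq^{-k}}{q-1}\le\frac{1}{en}\qquad\text{for all }k
\]
is necessary and sufficient, up to a factor $1+o(1)$ on the right. Formula~\eqref{eqn-black} is the case of a single length.

This criterion answers the question of Wang and Wang up to $o(1)$. With $\gamma=C(n-1,q)/M$, Theorem~\ref{thm-avg} states that
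\[
\Lambda(M,q)=n+o(1)-
\begin{cases}
\min\{3\gamma/2,\ 3\gamma-1\},& q=2,\\
\min\{\gamma,\ (q\gamma-1)/(q-2)\},& q\ge3,
\end{cases}
\]
as $M\to\infty$, uniformly in $q$. It follows that variable lengths do help over the binary alphabet. An average length of $n$ allows about $\frac32C(n,2)$ codewords, although a maximum length of $n$ allows only $C(n,2)$. For a general source of large entropy $H$ and fixed $q$, we show that the minimum expected length is $H+\log_q(eH)+O(1)$. We bound the last term sharply when the largest probability tends to zero, and compute its limit for memoryless sources under an irrationality condition (Theorems~\ref{thm-source} and~\ref{thm-iid}).

Section~\ref{sec-pre} fixes the notation and translates the problem into a factorization of power series. Section~\ref{sec-kraft} treats the Kraft inequality and its converse, and Section~\ref{sec-sharp} its sharp form. The minimum average length is determined in Section~\ref{sec-avg}, and general sources are considered in Section~\ref{sec-source}. Section~\ref{sec-con} records what remains open.

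\section{Preliminaries}\label{sec-pre}

The alphabet is $\mathbb{Z}_q=\{0,\dots,q-1\}$ with $q\ge2$, and concatenation is written as juxtaposition. A prefix or suffix of a word is {\em nontrivial} if it is neither empty nor the whole word. Subwords consist of consecutive symbols. For a set $\cL$ of words, $\cL^+$ is the set of concatenations of one or more of its members.

\begin{definition}[Non-overlapping codes]
A finite set $S$ of words of length at least $2$ is {\em non-overlapping} if no word is both a nontrivial prefix of a member of $S$ and a nontrivial suffix of a member of $S$, and no member of $S$ is a subword of another.
\end{definition}

\begin{definition}[Length distributions]
A {\em length distribution} is a nonzero polynomial $N(t)=\sum_{j\ge2}N_jt^j$ with nonnegative integer coefficients. It is {\em realizable} if some $q$-ary non-overlapping code has exactly $N_j$ codewords of length $j$ for each $j$.
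\end{definition}

We write $F_{\le k}$ for the part of degree at most $k$ of a power series $F$. Whenever a real number $z>0$ is under discussion, we put
\[
\delta=qz-1,\qquad \beta=1/z.
\]

For a single length, the next lemma is the reduction of~\cite{Fimmel19,Stan23}, which is used in power series form in~\cite{Blackburn26}. The underlying structure is that of a bisection of a free monoid~\cite[Chapter~8]{BPR10}. We prove the variable-length version in full.

\begin{lemma}\label{lem-fac}
A length distribution $N$ is realizable if and only if
\begin{equation}\label{eqn-fac}
1-qt+N(t)=(1-L(t))(1-R(t))
\end{equation}
for some formal power series $L=\sum_{i\ge1}l_it^i$ and $R=\sum_{i\ge1}r_it^i$ with nonnegative integer coefficients. In every such factorization, $l_1,r_1\ge1$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eqn-fac} says that $l_1+r_1=q$ and
\begin{equation}\label{eqn-rec}
l_k+r_k+N_k=\sum_{i=1}^{k-1}l_ir_{k-i}\qquad(k\ge2).
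\end{equation}
If $l_1=0$ or $r_1=0$, induction gives $N=0$. This proves the last assertion.

Suppose that $S$ realizes $N$. Let $\cW$ be the set of words containing no codeword, and let $W(t)$ count these words by length. The set consisting of the empty word and $\cW\mathbb{Z}_q$ is the disjoint union of $\cW$ and $\cW S$, because occurrences of codewords cannot overlap. Hence $W=1/(1-qt+N)$.

Call a word {\em open} if it ends with, or equals, a nontrivial prefix of a codeword. Let $\cV$ consist of the words of $\cW$ that are not open, and $\cU$ of the words of $\cW$ all of whose nonempty prefixes are open. Both contain the empty word. The set $\cV$ is closed under taking suffixes, and $\cU$ under taking prefixes. Both are also closed under concatenation. For $\cV$, a codeword or a prefix of one that crosses the boundary would make the first factor open. For $\cU$, a codeword crossing the boundary would have an open nontrivial suffix, which is impossible.

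Each $\bd w\in\cW$ is uniquely a product $\bd{vu}$ with $\bd v\in\cV$ and $\bd u\in\cU$: by the closure properties of $\cV$, this holds exactly when $\bd v$ is the longest prefix of $\bd w$ in $\cV$. Moreover, each word of $\cU$ factors uniquely into indecomposable nonempty words of $\cU$. Indeed, if two factorizations had different last factors, the longer of these would decompose, since $\cU$ is closed under prefixes. So $\cU$ has generating function $1/(1-L)$, where $L$ counts its indecomposable words. Symmetrically, $\cV$ has generating function $1/(1-R)$, and~\eqref{eqn-fac} follows.

Conversely, split $X_1=\mathbb{Z}_q$ into parts $\cL_1,\cR_1$. For $k\ge2$, split $X_k=\bigcup_{i<k}\cL_i\cR_{k-i}$ into parts $\cL_k,\cR_k,S_k$, for now arbitrarily. Let $\cL,\cR,S,X$ be the unions over all lengths. By induction on the length, every nontrivial prefix of a word of $X$ lies in $\cL^+$, and every nontrivial suffix lies in $\cR^+$. Thus $\cL^+$ is closed under nonempty prefixes, and $\cR^+$ under nonempty suffixes. We claim that
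\begin{equation}\label{eqn-disj}
\cL^+\cap\cR^+=\emptyset .
\end{equation}
In a shortest common word, the first $\cR$-factor and the last $\cL$-factor are again common words. Both must be the whole word, contradicting $\cL\cap\cR=\emptyset$.

If $\bd{lr}=\bd l'\bd r'$ with $\bd l,\bd l'\in\cL$, $\bd r,\bd r'\in\cR$ and $|\bd l|<|\bd l'|$, then a nontrivial suffix of $\bd l'$ is a nontrivial prefix of $\bd r$, contrary to~\eqref{eqn-disj}. Therefore $|X_k|=\sum_i|\cL_i||\cR_{k-i}|$. By~\eqref{eqn-rec}, we can choose the parts successively with sizes $l_k,r_k,N_k$.

The set $S$ satisfies the prefix--suffix condition by~\eqref{eqn-disj}. Suppose that $\bd s\in S$ is a proper subword of a word of $X$, and let $\bd{lr}$ be a shortest such word. Then $\bd s$ lies in neither $\bd l$ nor $\bd r$, so $\bd s=\bd y\bd y'$ with $\bd y$ a nonempty suffix of $\bd l$ and $\bd y'$ a nonempty prefix of $\bd r$. As $\bd y\in\cL^+$, \eqref{eqn-disj} forces $\bd y=\bd l$. Likewise $\bd y'=\bd r$, a contradiction.
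\end{proof}

For example, let $q=2$, $N=10t^9+14t^{10}+10t^{11}$ and $L=t+t^2+t^3$. Then $R=t+(t^4-N)/(1-L)$. The coefficients $r_4,\dots,r_{11}$ are $1,1,2,4,7,3,0,0$, and each later one is the sum of the previous three. So there is a binary code with $34$ codewords and average length $10$, while $C(10,2)=24$~\cite{Chee13}.

\section{The Kraft inequality and its converse}\label{sec-kraft}

All our necessary conditions come from evaluating a truncation of~\eqref{eqn-fac} at a suitable point. Given a factorization and $z>0$, write
\[
\lambda_i=l_iz^i,\quad \rho_i=r_iz^i,\quad \sigma_i=N_iz^i,\quad
a_i=1-L_{\le i}(z),\quad b_i=1-R_{\le i}(z).
\]

\begin{lemma}\label{lem-id}
Assume~\eqref{eqn-fac}, and let $k\ge2$ and $h=\lfloor k/2\rfloor$. Define $z\in(0,1]$ by $\max\{L_{\le h}(z),R_{\le h}(z)\}=1$, and name the factors so that $L_{\le h}(z)=1$. Then $a_i,b_i\ge0$ for $i\le h$, and for $h<j\le k$,
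\begin{equation}\label{eqn-id}
\delta-N_{\le j}(z)=\sum_{i=0}^{j-h-1}\lambda_{j-i}b_i+\sum_{i=0}^{h-1}\rho_{j-i}a_i\ \ge\ \lambda_j+\rho_j .
\end{equation}
\end{lemma}

\begin{proof}
The point $z$ exists since $l_1\ge1$, and the first assertion is clear. Expand $(1-L)(1-R)$ into products of terms of degrees $i$ and $i'$, keep those with $i+i'\le j$, and put $t=z$. Their sum is $N_{\le j}(z)-\delta$. The terms with $i\le h$ and $i'\le j-h$ add up to $a_hb_{j-h}=0$. Every other term has either $i>h$ or $i'>j-h$, but not both. These two groups give the negatives of the two sums in~\eqref{eqn-id}. All summands there are nonnegative because $j-h-1\le h$, and $a_0=b_0=1$.
\end{proof}

Let $d=1$ if $q\ge3$, and $d=2$ if $q=2$. Parts (i) and (ii) below are essentially classical, and the new part is (iii).

\begin{theorem}\label{thm-kraft}
Let $N$ be a length distribution, and consider the inequality
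\begin{equation}\label{eqn-kraft}
N(z)\le qz-1,\qquad 1/q<z\le1 .
\end{equation}
\begin{enumerate}
\item[(i)] If $N$ is realizable, then~\eqref{eqn-kraft} has a solution.
\item[(ii)] If~\eqref{eqn-kraft} has a solution with $1/z$ an integer, then $N$ is realizable.
\item[(iii)] If~\eqref{eqn-kraft} has a solution, then $t^dN(t)$ is realizable.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use Lemma~\ref{lem-id} with $j=k=\deg N$. For (ii), take $L=\beta t$ in~\eqref{eqn-fac}, which gives $r_k=\beta^k(\delta-N_{\le k}(z))\ge0$. For (iii) there are two cases.

{\em Case 1: $\beta\le q-1$.} Let $s=\lceil\beta\rceil$. Then
\[
N(1/s)\le\frac{\beta}{s}N(z)\le\frac{q-\beta}{s}\le q-s.
\]
The last step is an equality if $s=1$, and follows from $q-\beta<q-s+1\le2(q-s)$ otherwise. So (ii) applies to $t^dN$ at the point $1/s$.

{\em Case 2: $\beta>q-1$.} Now $(q-1)z<1<(q-1)z/(1-z)$. Hence there are integers $m\ge1$ and $1\le s\le q-1$ such that
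\[
L=(q-1)(t+\dots+t^m)+st^{m+1}
\]
satisfies $1\le L(z)<1+z^{m+1}$. We have $(1-t)(1-L)=1-qt+P$, where $P=(q-1-s)t^{m+1}+st^{m+2}$. Putting $t=z$ gives
\[
N(z)\le\delta<\bigl(q-s+(s-1)z\bigr)z^{m+1}<z^m .
\]
Thus $N=t^{m+1}N^*$ for a polynomial $N^*$ with $N^*(z)<q-s+(s-1)z$. Let $U=\sum u_it^i=1/(1-L)$. Eq.~\eqref{eqn-fac} holds for $t^dN$ with $R=t+(P-t^dN)U$, so it suffices to show that $t^dNU\le PU$ coefficientwise.

We have $u_i\ge(q-1)\beta^{i-1}$ for all $i\ge0$. Indeed, $u_0=1$, and $u_i=(q-1)q^{i-1}$ for $1\le i\le m$. For $i>m$ it follows by induction from $u_i=\sum_jl_ju_{i-j}$ and $L(z)\ge1$. Since $u_i$ counts sequences of blocks of total length $i$, concatenation gives $u_k\ge u_iu_{k-i}$. Therefore $u_{k-i}\le u_kz^{i-1}/(q-1)$ for $0\le i\le k$.

The series $t^dNU$ has no terms of degree below $m+2$. For $k\ge0$, its coefficient of $t^{m+2+k}$ is at most $u_kz^{d-2}N^*(z)/(q-1)$. The same coefficient of $PU$ is
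\[
(q-1-s)u_{k+1}+su_k\ge\bigl((q-1-s)(q-1)+s\bigr)u_k .
\]
If $q=2$, we are done since $s=1$ and $N^*(z)<1$. If $q\ge3$, then
\[
\frac{\beta N^*(z)}{q-1}<\frac{q(q-s)+s-1}{q-1}=q+1-s ,
\]
and $(q-1-s)(q-1)+s$ exceeds $q+1-s$ by $(q-s)(q-3)\ge0$.
\end{proof}

A comparison of~\eqref{eqn-lev} with~\eqref{eqn-black} shows that (iii) fails with $d=0$ for every $q$. So $d$ is best possible for $q\ge3$.

\section{The sharp form of the Kraft inequality}\label{sec-sharp}

Inequality~\eqref{eqn-kraft} misses a cost of placing many codewords at one length. To account for it, define
\[
K_k(z)=N_{\le k}(z)+\frac{N_kz^k}{q-1},\qquad \kappa(N)=\max_kK_k(1/q).
\]
The same expression governs prefix codes whose codewords end in a nonzero symbol, studied for $q=2$ in~\cite{BY90}. We first show that the extra term is forced.

\begin{theorem}\label{thm-nec}
For every $\varepsilon>0$ there is $k_0$, independent of $q$, with the following property. If $N$ is realizable and $k\ge k_0$, then
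\[
K_k(z)\le(1+\varepsilon)(qz-1)\quad\text{for some }z>1/q .
\]
\end{theorem}

\begin{proof}
We may assume that $N_{\le k}\ne0$. Take $h$ and $z$ from Lemma~\ref{lem-id}, so that $0<N_{\le k}(z)\le\delta$. If $q-1\ge1/\varepsilon$, this $z$ works. Only finitely many $q$ remain, so we may regard $q$ as fixed. Choose an integer $J\ge1$ and then $0<\delta_0<q^{-J}$ such that
\begin{equation}\label{eqn-J}
(J^2+J+2)\delta_0+\frac{2}{J+1}\le\frac{\varepsilon}{2q}.
\end{equation}

{\em Case 1: $\delta>\delta_0$.} Put $z'=2^{-1/k}z$. Then $K_k(z')\le N_{\le k}(z)\le\delta$. Also $qz'-1\ge\delta-(1+\delta)/k\ge\delta/(1+\varepsilon)$ once $k$ is large in terms of $\varepsilon$ and $\delta_0$. So $z'$ works.

{\em Case 2: $\delta\le\delta_0$.} We show that $z$ works, provided $h>J$. By~\eqref{eqn-id}, $\lambda_j+\rho_j+\sigma_j\le\delta$ for $h<j\le k$. By~\eqref{eqn-rec} in degree $h+1$, also $z\rho_h\le\lambda_1\rho_h\le\delta$, so $\rho_h\le q\delta$. In degree $k$, \eqref{eqn-rec} gives
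\[
\sigma_k\le\sum_{i=1}^{k-h-1}\lambda_{k-i}\rho_i+\sum_{i=1}^{h}\rho_{k-i}\lambda_i .
\]
Divide by $q-1$ and subtract the identity in~\eqref{eqn-id} with $j=k$. Since $a_h=0$, we get
\begin{align*}
K_k(z)-\delta&\le\sum_{i=1}^{k-h-1}\lambda_{k-i}\Bigl(\frac{\rho_i}{q-1}-b_i\Bigr)+\sum_{i=1}^{h}\rho_{k-i}\Bigl(\frac{\lambda_i}{q-1}-a_i\Bigr)\\
&\le q\delta(E_R+E_L),
\end{align*}
where $E_L=\sum_{i=1}^h\max\{0,\lambda_i/(q-1)-a_i\}$, and $E_R$ is defined likewise from $\rho_i$ and $b_i$. It remains to bound $E_L$ and $E_R$ by the left side of~\eqref{eqn-J}. The argument uses only $a_h,b_h\ge0$, so it is symmetric and we give it for $E_L$.

Since $N_{\le k}(z)\le\delta<q^{-J}$ and $z>1/q$, we have $N_j=0$ for $j\le J$. Let $\bar a_i\ge a_i$ and $\bar b_i\ge b_i$ be the values of $1-L_{\le i}$ and $1-R_{\le i}$ at $1/q$. Modulo $t^{J+1}$ we have $1/(1-R)\equiv(1-L)/(1-qt)$. So for $i\le J$ the coefficients of $1/(1-R)$ are $q^i\bar a_i$, and similarly those of $1/(1-L)$ are $q^i\bar b_i$. The former are nondecreasing because $r_1\ge1$. This means that
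\begin{equation}\label{eqn-haz}
l_iq^{-i}=\bar a_{i-1}-\bar a_i\le(q-1)\bar a_i\qquad(1\le i\le J).
\end{equation}
The product of the two series is $1/(1-qt)$ modulo $t^{J+1}$, so
\begin{equation}\label{eqn-prod}
(J+1)\bar a_J\bar b_J\le\sum_{i=0}^J\bar a_i\bar b_{J-i}=1 .
\end{equation}

Consider first the terms with $i\le J$. From $\lambda_j-l_jq^{-j}=\lambda_j(1-(1+\delta)^{-j})\le j\delta\lambda_j$ and $\sum_{j\le h}\lambda_j\le1$, we obtain $\lambda_i\le l_iq^{-i}+i\delta$ and $a_i\ge\bar a_i-i\delta$. By~\eqref{eqn-haz}, the $i$th term of $E_L$ is at most $2i\delta$. These terms contribute at most $J(J+1)\delta$.

Now let $i$ be the first index in $(J,h]$ whose term is positive, if there is one. Then $a_i<\lambda_i$, and all remaining terms together contribute at most
\[
\lambda_i+\dots+\lambda_h\le\lambda_i+a_i<2\lambda_i .
\]
In the expansion of $a_{i-1}b_{i-1}$, the terms of degree less than $i$ add up to $N_{\le i-1}(z)-\delta$. Those of degree $i$ add up to $\lambda_i+\rho_i+\sigma_i$ by~\eqref{eqn-rec}, and the others are nonnegative. With~\eqref{eqn-prod}, this gives
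\[
\lambda_i\le\delta+a_{i-1}b_{i-1}\le\delta+\bar a_J\bar b_J\le\delta+\frac1{J+1}.
\]
Hence $E_L\le(J^2+J+2)\delta+2/(J+1)$, as required.
\end{proof}

For the converse we choose a factor $L$ that depends only on $z$. Its first coefficients equal $q-1$, which gives equality in~\eqref{eqn-haz}, and the later ones tune it to $z$. For a single length, Blackburn~\cite{Blackburn26} tunes a factor in a similar way, using the digits of a base-$q$ expansion.

\begin{construction}\label{cons}
Let $1/q<z<1$, and let $m\ge0$ be the largest integer with $(q-1)(z+\dots+z^m)\le1$. Put $G_0=1$, and for $i\ge1$ put
\[
l_i=\begin{cases}q-1,& i\le m,\\ \lfloor(\beta-1)G_{i-1}\rfloor,& i>m,\end{cases}
\qquad G_i=\beta G_{i-1}-l_i .
\]
\end{construction}

Thus $\sum G_it^i=(1-L)/(1-\beta t)$. The choice of $m$ gives $G_i\ge0$ for $i\le m$, and summing the geometric series shows that it is equivalent to
\begin{equation}\label{eqn-m}
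(q-1)z^{m+2}<\delta\le(q-1)z^{m+1}.
\end{equation}
The differences $D_i=G_i-G_{i-1}$ satisfy
\begin{equation}\label{eqn-D}
D_i=-\delta\beta^i\quad(1\le i\le m),\qquad 0\le D_i<1\quad(i>m).
\end{equation}
In particular, all $G_i$ and $l_i$ are nonnegative.

\begin{theorem}\label{thm-suf}
Let $N$ be a length distribution, $z>1/q$ and $\delta=qz-1$. If $K_k(z)\le\delta-20\delta^2$ for all $k$, then $N$ is realizable.
\end{theorem}

\begin{proof}
The hypothesis forces $\delta<1/20$, so $1-z>19/40$. Take $L$ from Construction~\ref{cons}, define $R$ by~\eqref{eqn-fac}, and write $R=t+\sum_{j\ge1}r_j't^j$. The $r'_j$ are integers. Put $B_k=\beta^k(\delta-N_{\le k}(z))$. Dividing~\eqref{eqn-fac} by $1-\beta t$ gives
\begin{equation}\label{eqn-conv}
\sum_{j=1}^kr'_jG_{k-j}=B_k+D_k\qquad(k\ge1).
\end{equation}
We prove by induction that $0\le r_k'\le2\delta\beta^k$, which suffices by Lemma~\ref{lem-fac}.

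If $m\ge1$, then $(q-1)z\le1$, so $N(z)<\delta\le z^m$ by~\eqref{eqn-m}. Hence for $1\le k\le m$ we have $N_k=0$, $B_k+D_k=0$ and $r'_k=0$.

Let $k>m$. By~\eqref{eqn-m}, $\delta\beta^k\ge\delta\beta^{m+1}>(q-1)z>1/2$. By~\eqref{eqn-conv} and the induction hypothesis, $r_k'<\delta\beta^k+1$. Thus $r'_k\le\lceil\delta\beta^k\rceil\le2\delta\beta^k$.

For the lower bound, the case $k=1$ is immediate from~\eqref{eqn-conv}. For $k\ge2$, taking differences gives
\begin{equation}\label{eqn-diff}
r_k'=(B_k-B_{k-1})+(D_k-D_{k-1})-\sum_{j=1}^{k-1}r_j'D_{k-j}.
\end{equation}
The hypothesis yields $\delta-N_{\le k}(z)\ge\sigma_k/(q-1)+20\delta^2$ and $\sigma_k/(q-1)\le\delta/q$. Therefore
\begin{align*}
B_k-B_{k-1}&=\beta^k\bigl((1-z)(\delta-N_{\le k}(z))-z\sigma_k\bigr)\\
&\ge\beta^k\Bigl(20(1-z)\delta^2-\frac{\delta\sigma_k}{q-1}\Bigr)\ge9\delta^2\beta^k .
\end{align*}
By~\eqref{eqn-D}, the induction hypothesis and $z^{m+1}<2\delta$, the last sum in~\eqref{eqn-diff} is at most
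\[
\sum_{j\le k-m-1}2\delta\beta^j\le\frac{2\delta\beta^kz^{m+1}}{1-z}<9\delta^2\beta^k .
\]
Finally, $D_k-D_{k-1}>-1$. So the integer $r'_k$ exceeds $-1$, and is nonnegative.
\end{proof}

In Theorem~\ref{thm-nec} the point $z$ may depend on $k$, while in Theorem~\ref{thm-suf} it may not. This difference disappears when the lengths are close in ratio.

\begin{corollary}\label{cor-narrow}
For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $n_0$, independent of $q$, such that the following holds for $n\ge n_0$. Let $N$ be a length distribution with all lengths in $[(1-\eta)n,(1+\eta)n]$. Then $N$ is realizable if $\kappa(N)\le(1-\varepsilon)/(en)$, and is not realizable if $\kappa(N)>(1+\varepsilon)/(en)$.
\end{corollary}

\begin{proof}
In the first case take $\delta=1/n$. Then $K_k(z)\le e^{1+\eta}\kappa(N)\le(1-\varepsilon)e^\eta\delta$, and Theorem~\ref{thm-suf} applies for small $\eta$ and large $n$. For the second case we use
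\begin{equation}\label{eqn-calc}
\max_{\delta>0}\frac{\delta}{(1+\delta)^y}=\frac{(1-1/y)^y}{y-1}\le\frac1{e(y-1)}\qquad(y>1).
\end{equation}
Let $N$ be realizable and $y=(1-\eta)n$. For $k<y$ we have $K_k=0$. For $k\ge y$, Theorem~\ref{thm-nec} provides $z$ with $(1+\delta)^yK_k(1/q)\le K_k(z)\le(1+\varepsilon/2)\delta$. So $\kappa(N)\le(1+\varepsilon/2)/(e(y-1))$, which is at most $(1+\varepsilon)/(en)$ for small $\eta$ and large $n$.
\end{proof}

Taking a single length recovers~\eqref{eqn-black}, though not the error terms of~\cite{Blackburn26}.

\section{The minimum average length}\label{sec-avg}

Recall that $\Lambda(M,q)$ is the least average length of a $q$-ary non-overlapping code with $M$ codewords. For $\gamma>0$, define
\[
\varphi_q(\gamma)=\begin{cases}
\min\{3\gamma/2,\ 3\gamma-1\},& q=2,\\
\min\{\gamma,\ (q\gamma-1)/(q-2)\},& q\ge3.
\end{cases}
\]
Every real $x$ can be written as
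\begin{equation}\label{eqn-x}
x=n-\log_q\frac{q^2\gamma}{q-1},\qquad n\in\mathbb{Z},\quad 1/q\le\gamma\le1,
\end{equation}
and we put $f_q(x)=n-\varphi_q(\gamma)$. Since $\varphi_q(1)=\varphi_q(1/q)+1$, this is well defined, and $f_q(x)-x$ is continuous with period $1$. The next lemma gives the proportions in which the lengths should be used. We apply $K_k$ and $\kappa$ to any finitely supported nonnegative sequence, and write
\[
T_k(N)=(q-1)q^{k-1}K_k(1/q)=N_k+(q-1)\sum_{i\ge1}q^{i-1}N_{k-i}.
\]

\begin{lemma}\label{lem-prof}
For every real $x$ there is a probability distribution $\pi$ on the integers in $[x-3,x+3]$ with mean $f_q(x)$ and $\kappa(\pi)\le q^{-x}$.
\end{lemma}

\begin{proof}
With $n,\gamma$ as in~\eqref{eqn-x}, we have $0<n-x\le2$. We need $T_k(\pi)\le q^{k+1-n}\gamma$, and it is enough to check this on the support of $\pi$.

For $q\ge3$, take $\pi_{n-1}=\varphi_q(\gamma)$ and $\pi_n=1-\varphi_q(\gamma)$. Then $T_{n-1}=\varphi_q(\gamma)\le\gamma$ and $T_n=1+(q-2)\varphi_q(\gamma)\le q\gamma$.

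For $q=2$, the uniform distribution on $\{n-i-1,n-i,n-i+1\}$ has $T_k=\frac13,\frac23,\frac43$ on its support. So it meets the constraints with $2^i/3$ in place of $\gamma$, and its mean is $n-i$. The graph of $\varphi_2$ interpolates linearly between the points $(2^i/3,i)$ for $i=0,1,2$. As the constraints are linear, a mixture of two of these distributions works.
\end{proof}

\begin{theorem}\label{thm-avg}
Let $n\ge3$, $C(n-1,q)<M\le C(n,q)$ and $\gamma=C(n-1,q)/M$. Then
\[
\Lambda(M,q)=n-\varphi_q(\gamma)+o(1)\qquad\text{as }M\to\infty,
\]
uniformly in $q\ge2$ and $n$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(M,q)$, let $N$ be the length distribution of an optimal code, and fix a small $\varepsilon>0$. By passing to subsequences, it suffices to treat the following two cases.

{\em Case 1: $q$ is fixed and $n\to\infty$.} Take $\eta$ from Corollary~\ref{cor-narrow}, and let $N'$ be the part of $N$ with lengths in $[(1-\eta)n,n]$. That corollary and~\eqref{eqn-black} give, for large $n$ and all $k$,
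\begin{equation}\label{eqn-T}
T_k:=T_k(N')\le(1+2\varepsilon)q^{k+1-n}\gamma M .
\end{equation}
There are only $O(q^{(1-\eta)n})=o(M/n)$ shorter codewords. For $q\ge3$, comparing the coefficients of each $N_j$ shows that
\begin{align*}
M(n-\Lambda)&=\sum_j(n-j)N_j\le T_{n-1}+o(M),\\
M\bigl(1+(q-2)(n-\Lambda)\bigr)&=\sum_j\bigl(1+(q-2)(n-j)\bigr)N_j\le T_n+o(M).
\end{align*}
Here the lengths $j>n$ make nonpositive contributions to the sums. For $q=2$, we have $T_k+T_{k-1}=N'_k+2N'_{k-1}+3N'_{k-2}+6N'_{k-3}+12N'_{k-4}+\cdots$, and so
\[
M(k+1-\Lambda)\le T_k+T_{k-1}+o(M)\qquad(k=n-1,\,n).
\]
In either case, \eqref{eqn-T} yields $n-\Lambda\le\varphi_q(\gamma)+O(\varepsilon)+o(1)$.

For the opposite bound, let $x=\log_q(enM)$. By~\eqref{eqn-black}, the equality in~\eqref{eqn-x} holds up to $o(1)$, and $1/q-o(1)\le\gamma<1$. Hence $f_q(x)=n-\varphi_q(\gamma)+o(1)$. Take $\pi$ from Lemma~\ref{lem-prof} at the point $x+\varepsilon$, and put $N''_j=\lceil M\pi_j\rceil$. Then $\kappa(N'')\le(q^{-\varepsilon}+o(1))/(en)$, so $N''$ is realizable by Corollary~\ref{cor-narrow}. Deleting $O(1)$ codewords gives $\Lambda\le f_q(x+\varepsilon)+o(1)$. Now let $\varepsilon\to0$.

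{\em Case 2: $q\to\infty$, and either $n$ is fixed or $n\to\infty$.} Here $\varphi_q(\gamma)=\gamma+o(1)$. Let $\bar C=\max_z(qz-1)/z^{n-1}$, which is at least $C(n-1,q)$ by~\eqref{eqn-lev}. We claim that
\begin{equation}\label{eqn-two}
\lfloor(1-\varepsilon)\bar C\rfloor t^{n-1}+\lfloor\bar C/\varepsilon\rfloor t^n
\end{equation}
is eventually realizable. If $n\to\infty$, its value of $\kappa$ is $(1-\varepsilon+o(1))/(en)$, and Corollary~\ref{cor-narrow} applies. If $n$ is fixed, take $\beta=\lfloor q(n-2)/(n-1)\rfloor$. Then $\bar Cz^{n-1}=(1+o(1))\delta$, so~\eqref{eqn-two} has the value $(1-\varepsilon+o(1))\delta$ at $z$, and Theorem~\ref{thm-kraft}(ii) applies.

The claim shows that $\bar C=(1+o(1))C(n-1,q)$. If $M\le\bar C/\varepsilon$, the $M$ shortest words of a code realizing~\eqref{eqn-two} give $\Lambda\le n-\gamma+\varepsilon+o(1)$. Otherwise $\gamma<\varepsilon$, and the same bound follows from $\Lambda\le n$.

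Conversely, Theorem~\ref{thm-kraft}(i) gives $z$ with $N(z)\le qz-1$. We may assume that $z\le2/q$, because $N(z)/z^2$ is nondecreasing and $(qz-1)/z^2$ is largest at $2/q$. For $q\ge4$ we then have $\beta\ge2$, and
\[
M(n-\Lambda)\le\sum_{j<n}(n-j)N_j\le\sum_{j<n}\beta^{n-1-j}N_j\le\frac{qz-1}{z^{n-1}}\le\bar C .
\]
Thus $\Lambda\ge n-\gamma-o(1)$.
\end{proof}

In particular, $n-\frac32-o(1)\le\Lambda(M,2)\le n-\frac12+o(1)$, and $\Lambda(M,q)\ge n-1-o(1)$ for $q\ge3$.

\begin{corollary}\label{cor-32}
Fix $q$, and let $A(n,q)$ be the largest size of a $q$-ary non-overlapping code of average length at most $n$. As the integer $n$ tends to infinity, $A(n,q)/C(n,q)$ tends to $3/2$ if $q=2$, and to $1$ if $q\ge3$.
\end{corollary}

\begin{proof}
Deleting a longest codeword shows that $\Lambda(M,q)$ is nondecreasing in $M$. For fixed $\gamma\in(1/q,1)$ and $M=\lfloor C(n,q)/\gamma\rfloor$, Theorem~\ref{thm-avg} gives $\Lambda(M,q)=n+1-\varphi_q(\gamma)+o(1)$. The function $\varphi_q$ is strictly increasing. It equals $1$ at $\gamma=2/3$ if $q=2$, and at $\gamma=1$ otherwise. Since $A(n,q)\ge C(n,q)$, the result follows.
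\end{proof}

\section{The minimum expected length for general sources}\label{sec-source}

In this section $q$ is fixed. A {\em source} is a probability vector $p=(p_1,\dots,p_M)$ with positive entries, and its entropy is $H=-\sum p_i\log_qp_i$. Let $\Lambda(p)$ be the minimum of $\sum p_in_i$ over the codeword lengths $n_1,\dots,n_M$ of non-overlapping codes. Put
\[
\Delta(p)=\Lambda(p)-H-\log_q(eH),\qquad c_q=\max_x\,(f_q(x)-x).
\]
For instance, $c_2=\log_2\frac{8}{3e\ln2}=0.501\ldots$

Given $z\in(1/q,1)$, define the {\em ideal lengths} $x_i$ by $z^{x_i}=p_i\delta$, that is,
\begin{equation}\label{eqn-ideal}
x_i=\frac{-\log_qp_i-\log_q\delta}{1-\log_q(1+\delta)} .
\end{equation}
Suppose that $H\to\infty$ and $\delta=\tau/H$, with $\tau$ bounded away from $0$ and $\infty$. Then $\min_ix_i\to\infty$, and
\begin{equation}\label{eqn-mean}
\sum_ip_ix_i=H+\log_qH+\log_q(e^\tau/\tau)+o(1).
\end{equation}
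The factor $e^\tau/\tau$ takes its minimum value $e$ at $\tau=1$.

\begin{theorem}\label{thm-source}
For arbitrary sources with $H\to\infty$,
\[
-o(1)\le\Delta(p)\le d+1+o(1).
\]
If $\max_ip_i\to0$, then
\[
-o(1)\le\Delta(p)\le c_q+o(1),
\]
and here both constants $0$ and $c_q$ are best possible.
\end{theorem}

\begin{proof}
An optimal code satisfies $\sum z^{n_i}\le\delta$ for some $z>1/q$. By Jensen's inequality, $\sum p_i\log_q(z^{n_i}/p_i)\le\log_q\delta$. With $\Lambda=\Lambda(p)\ge2$ and~\eqref{eqn-calc}, this gives
\begin{equation}\label{eqn-gibbs}
\Lambda-H\ge\log_q\frac{(1+\delta)^\Lambda}{\delta}\ge\log_q\bigl(e(\Lambda-1)\bigr).
\end{equation}
In particular $\Lambda>H$, and the lower bounds follow.

From now on let $\delta=1/H$. The lengths $\lceil x_i\rceil+d$ are realizable by Theorem~\ref{thm-kraft}(iii), and~\eqref{eqn-mean} gives the first upper bound.

Suppose that $\max p_i\to0$, and fix $\varepsilon\in(0,1)$. Choose the lengths $n_i$ independently at random, with the distributions given by Lemma~\ref{lem-prof} at the points $x_i+\varepsilon$. Since $|n_i-x_i|\le4$,
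\begin{equation}\label{eqn-tilt}
z^{n_i}=(1+O(\delta))\,p_i\delta\,q^{x_i-n_i}.
\end{equation}
Hence $\EE K_k(z)\le(q^{-\varepsilon}+O(\delta))\delta$ for all $k$. Put $F_k=N_{\le k}(z)/\delta$. It has mean $O(1)$ and variance $O(\sum p_i^2)=o(1)$, uniformly in $k$, and it is nondecreasing in $k$. For $\eta>0$, divide the finite range of possible lengths into $O(1/\eta)$ intervals, on each of which $\EE F_k$ varies by at most $\eta$. Chebyshev's inequality at the endpoints, and monotonicity between them, show that $\max_k|F_k-\EE F_k|\le2\eta$ with probability tending to $1$. As $K_k(z)/\delta=F_k+(F_k-F_{k-1})/(q-1)$, the hypothesis of Theorem~\ref{thm-suf} holds with probability tending to $1$. The variance of $\sum p_in_i$ also tends to $0$, and its mean is at most $\sum p_ix_i+\varepsilon+c_q$. This proves the second upper bound.

For the uniform source on $M$ points we have $H=(1+o(1))n$, and Theorem~\ref{thm-avg} gives $\Delta(p)=f_q(x)-x+o(1)$ with $x=\log_q(eHM)$. These numbers $x$ tend to infinity with gaps tending to $0$, so $c_q$ cannot be lowered.

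For the constant $0$ we use the following consequence of~\eqref{eqn-tilt} and Theorem~\ref{thm-suf}, in which the index $i$ is random with law $p$.
\begin{itemize}
\item[$(*)$] If $n_i-x_i$ is uniformly bounded, $\limsup\EE q^{x_i-n_i}<1$, and $\max_k\Pr(n_i=k)\to0$, then the lengths $n_i$ are eventually realizable.
\end{itemize}
Let $P$ be a fixed nonuniform source whose probabilities are powers of $1/q$. Let $p$ be the product of $m$ copies of $P$ and a uniform source on $M'$ points. Given $\varepsilon\in(0,1/2)$, choose $M'\in[m,qm]$ such that $\log_q(eHM')+\varepsilon$ is within $o(1)$ of an integer as $m\to\infty$. Let $n_i$ be the integer nearest to $x_i$. By~\eqref{eqn-ideal} and the law of large numbers, $x_i+\log_qp_i-\log_q(eH)\to0$ in probability. Hence $n_i-x_i\to\varepsilon$ in probability. The event $n_i=k$ confines $\log_qp_i$ to an interval of length at most $1$, so $\max_k\Pr(n_i=k)\to0$ by the central limit theorem. Now $(*)$ gives $\Delta(p)\le\varepsilon+o(1)$.
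\end{proof}

Our last result concerns blocks of a memoryless source. The rounding rule, and its analysis by equidistribution, follow the treatment of generalized Shannon codes by Drmota and Szpankowski~\cite{DS04}.

\begin{theorem}\label{thm-iid}
Let $P$ be a source such that $\log_q(P_a/P_b)$ is irrational for some $a,b$. Let $p$ be the product of $m$ copies of $P$, and let $H$ be the entropy of $p$. As $m\to\infty$,
\[
\Lambda(p)=H+\log_q(eH)+\log_q\frac{q-1}{\ln q}-\frac12+o(1).
\]
\end{theorem}

\begin{proof}
Put $y_0=\log_q\frac{q-1}{q\ln q}$, so that $\int_{y_0}^{y_0+1}q^{-y}\,dy=1$. We must show that $\Delta(p)\to y_0+1/2$.

Let the index $i$ have law $p$. The Fourier coefficients of $\log_qp_i$ modulo $1$ are the $m$th powers of those for $P$. By the irrationality assumption, the nontrivial ones tend to $0$. So $\log_qp_i$ is asymptotically uniform modulo $1$. If $\delta H$ is bounded away from $0$ and $\infty$, then by~\eqref{eqn-ideal} and the law of large numbers, $x_i+\log_qp_i$ differs from a deterministic quantity by $o(1)$ in probability. Hence $x_i$ is also asymptotically uniform modulo $1$.

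For the upper bound, take $\delta=1/H$ and $n_i=\lceil x_i+y_0+\varepsilon\rceil$. Then $n_i-x_i$ is asymptotically uniform on $[y_0+\varepsilon,y_0+\varepsilon+1]$, so $\EE q^{x_i-n_i}\to q^{-\varepsilon}$. As $P$ is not uniform, the central limit theorem gives $\max_k\Pr(n_i=k)\to0$. By $(*)$ and~\eqref{eqn-mean}, $\Delta(p)\le y_0+1/2+\varepsilon+o(1)$.

For the lower bound, take an optimal code and $z$ from Theorem~\ref{thm-kraft}(i). By~\eqref{eqn-gibbs} and Theorem~\ref{thm-source}, $(1+\delta)^H=O(\delta H)$. Since $(1+\delta)^H\ge1+H(H-1)\delta^2/2$ for $H\ge2$, the product $\delta H$ is bounded away from $0$ and $\infty$. With the ideal lengths for this $z$, inequality~\eqref{eqn-kraft} reads $\EE z^{n_i-x_i}\le1$. Therefore
\[
\EE(n_i-x_i)\ge\EE\,\psi_z(x_i)-\frac1{\ln q},\qquad
\psi_z(x)=\min_{y\in\mathbb{Z}-x}\Bigl(y+\frac{z^y}{\ln q}\Bigr).
\]
As $z\to1/q$, the minimizers stay bounded, so $\psi_z$ converges uniformly to the continuous periodic function $\psi_{1/q}$. The convex function $y+q^{-y}/\ln q$ takes equal values at $y_0$ and $y_0+1$. Hence the minimum defining $\psi_{1/q}$ is attained in $[y_0,y_0+1]$, and
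\[
\EE\,\psi_z(x_i)\to\int_{y_0}^{y_0+1}\Bigl(y+\frac{q^{-y}}{\ln q}\Bigr)dy=y_0+\frac12+\frac1{\ln q}.
\]
Together with~\eqref{eqn-mean}, this gives $\Delta(p)\ge y_0+1/2-o(1)$.
\end{proof}

\section{Conclusion}\label{sec-con}

The inequality $N(z)\le qz-1$ describes the lengths of non-overlapping codes to within one symbol for $q\ge3$, and to within two for $q=2$. One additional term makes it asymptotically exact when the lengths are large and close in ratio. This determines the minimum average length up to $o(1)$, and shows that binary codes gain a factor $3/2$ in size when the average length is bounded instead of the maximum length.

Two questions remain. We do not know whether one extra symbol always suffices in Theorem~\ref{thm-kraft}(iii) for $q=2$. Also, we have not found an explicit asymptotically exact criterion for all codes with widely separated lengths, where the points $z$ supplied by Theorem~\ref{thm-nec} may vary with $k$.

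\end{document}
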